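# The Price of Hard Constraints under Packet Loss in Distributed Model Predictive Control with a Slowly Drifting Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed model predictive control (DMPC) protects hard coupling constraints by margins and update budgets. This paper determines how much this protection must cost when any packet may be lost. The agents have decoupled dynamics that can follow every slow output path on a manifold, obey pairwise constraints, and learn about each other only through packets. They track a nondegenerate constrained optimum driven by a random walk with small step $\sigma$. If each round is disturbed independently with probability $p<1$, the least worst-case excess cost over all safe controllers is $(\kappa+o(1))\sigma^2\log(1/\sigma)$, with an explicit $\kappa$. This holds for convex constraints, and for nonconvex constraints whose *release rates* vanish, including distance and relative-attitude constraints on rings. For other smooth constraints we obtain upper and lower constants. When the drift changes how an active constraint is divided between its two agents, three further results hold. The order $\sigma^2\log(1/\sigma)$ is tight for independent link losses. A budget that is uniform over the whole prediction costs at least order $\sigma^{4/3}$. Renewal outages with tail index $\nu>2$ cost exactly order $\sigma^{4\nu/(2\nu+1)}$. The attaining controller relays network-wide data and uses geometrically shrinking budgets.

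## 1. Introduction

In DMPC, an agent plans against predictions that its neighbors may be changing at the same moment. Coupled constraints are kept feasible by sequential updates, compatibility constraints, tubes, or contracts [1–6]. Zhang, Liu, Xu, and Yang [7] attach a scalar update budget to each prediction, enforce it over the whole horizon, and tighten each edge by a Lipschitz multiple of it. They observe that directional or stage-dependent information could be less conservative, and they leave packet loss outside their guarantees.

Stage-dependent radii are used in [8], collision avoidance under message loss is obtained in [9], and feasibility of all optimization iterates is studied in [10]. These works establish guarantees for particular designs. They do not say how much conservatism is unavoidable. That question needs a lower bound for every controller, whatever its messages, handshakes, or fallback maneuvers.

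We answer it for a network whose optimal configuration drifts slowly along active constraints. Margins cost performance at first order and stale decisions at second order, so a good controller commits early and then gives up its margin. Safety limits how fast the margin can be given up. The limit is a number $\beta_e\in[0,1)$, the *release rate* of constraint $e$. As a result, the division of $e$ between its two agents must be settled about

$$
\frac{\log(1/\sigma)}{-\log\big(p+(1-p)\beta_e\big)} \tag{1}
$$

samples in advance. In the cases where our bounds match, the cost of these delays is the entire leading-order price of safety.

The contributions, under Assumptions 1 and 2 below, are the following.

(i) We prove a lower bound for all safe controllers and an upper bound for an explicit one. Their leading constants agree for convex constraints and whenever the release rates vanish (Theorems 1 and 2, Corollary 1).

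(ii) When the drift moves the optimal division of some constraint, we find the optimal order under independent link losses and under heavy-tailed renewal outages. We also show that horizon-uniform budgets lose a power of $\sigma$, however they are adapted (Corollary 2, Theorems 3 and 4).

(iii) We show that the release rates vanish for both spacecraft networks of [7]. We also give a linear example in which the logarithmic price is paid although no packet is ever lost.

The results are asymptotic in $\sigma$ and concern a fixed network. The constant is not determined for nonconvex constraints with positive release rates, or for independent link losses. No claim is made about message size or computation.

## 2. Setting and Release Rates

### 2.1 Agents, constraints, and drifting cost

The communication graph is connected, with $N\ge2$ agents and diameter $D$. Agent $i$ has dynamics $x_i^+=f_i(x_i,u_i)$. Its output $y_i$ must lie in a compact subset $\mathcal Y_i$ of a complete Riemannian manifold, such as $\mathbb R^3\times\mathrm{SO}(3)$. We write $d$ for the distance on a factor or on the product. Each of finitely many smooth constraints $e$ is attached to an edge $\{i,j\}$, and

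$$
\mathcal F=\Big\{y\in\prod_i\mathcal Y_i:\ g_e(y_i,y_j)\le0\ \text{for all }e\Big\}. \tag{2}
$$

The constraints are called *convex* if the manifolds are Euclidean and every $g_e$ is convex. Points $y,y'\in\mathcal F$ are *compatible* if $g_e(y_i,y_j')\le0$ and $g_e(y_i',y_j)\le0$ for all $e$.

A smooth cost $F(\theta,y)$ depends on a parameter $\theta=(\theta_1,\dots,\theta_N)$ in a flat torus $\Theta$ of unit volume. The value $\theta(0)$ is uniform and known to all agents, and

$$
\theta(t)=\theta(t-1)+\sigma\xi(t). \tag{3}
$$

The increments are i.i.d., centered, independent of $\theta(0)$, and satisfy $\|\xi\|\le1$. Their blocks $\xi_1,\dots,\xi_N$ are independent. Let $y^*(\theta)$ minimize $F(\theta,\cdot)$ on $\mathcal F$, and put

$$
R(\theta,y)=F(\theta,y)-F(\theta,y^*(\theta)).
$$

The agents start at rest at $y^*(\theta(0))$. Throughout, $\ell=\log(1/\sigma)$ and $\sigma$ is small. Positive constants $c,C$ may change between lines but never depend on $\sigma$ or on time.

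### 2.2 Packets, safety, and price

In sample $t$, every agent sends one packet to each neighbor and receives the packets that arrive. It then chooses the input that determines $y_i(t)$, and finally observes $\xi_i(t)$. It has no other information about the other agents or about deliveries. In particular, acknowledgments are ordinary packets. A *controller* is any collection of causal measurable rules of this kind, with unlimited memory and packet size, and possibly with shared random seeds.

A controller is *safe* if its inputs and states are admissible and $y(t)\in\mathcal F$, for all times, parameter paths, seeds, and delivery patterns. Loss processes are independent of the parameter and the seeds. Under a given loss process, the excess cost is

$$
J=\limsup_{\bar t\to\infty}\frac1{\bar t}\sum_{t=1}^{\bar t}\mathbb E\big[R(\theta(t),y(t))+U(t)\big], \tag{4}
$$

where $U(t)\ge0$ is an effort cost.

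A round is *clean* if all packets arrive and *silent* if none does. For $0\le p<1$, let $\mathfrak L_p$ consist of the loss processes in which rounds are marked independently with probability $p$ and every unmarked round is clean. Marked rounds are arbitrary. The *price of safety* is

$$
\mathcal P_p(\sigma)=\inf_{\text{safe controllers}}\ \sup_{\mathfrak L_p}\ J. \tag{5}
$$

For $0\le b<1$, put $\gamma(b)=p+(1-p)b$ and $\delta(b)=1/\log(1/\gamma(b))$, with $\delta(b)=0$ when $\gamma(b)=0$.

### 2.3 Release rates of active constraints

Fix $\theta$ and consider the constraints active at $y^*(\theta)$. Write their differentials as $a_ew=a_{e,i}w_i+a_{e,j}w_j$. We call $a_{e,i}w_i$ the *share* of agent $i$ in $e$. For $0<b<1$, define

$$
\begin{aligned}
\mathcal K_b&=\{w:\ a_{e,i}w_i+b\,a_{e,j}w_j\le0\ \text{for all active }e\text{ and both orders of }i,j\},\\
\beta_e(\theta)&=\inf\{b:\ a_ew<0\ \text{for some }w\in\mathcal K_b\}.
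\end{aligned} \tag{6}
$$

Adding the two inequalities for $e$ gives $a_ew\le0$ on $\mathcal K_b$. The cones increase with $b$, because $(1,b')$ is a nonnegative combination of $(1,b)$ and $(b,1)$ when $b\le b'\le1$. Thus $\beta_e$ can be computed by bisection over linear programs.

The first lemma shows that a margin cannot be released faster than this rate.

**Lemma 1.** Let $0<b<\beta_e$. Suppose that $z^0,\dots,z^n$ satisfy $a_{e',i}z_i^k+a_{e',j}z_j^l\le0$ for all active $e'$ and all $|k-l|\le1$. Then, with $C$ independent of $n$ and of the sequence,

$$
b^n\,|a_ez^0|\le C\max_{e'}|a_{e'}z^n|. \tag{7}
$$

*Proof.* The case $n=0$ is trivial. Otherwise put $w=\sum_{k<n}b^{-k}(z^k-z^{k+1})$. Fix an active $e'$ and an order of its endpoints. Let $\alpha_k=a_{e',i}z_i^k$, $\alpha_k'=a_{e',j}z_j^k$, and $h_k=-\alpha_k-\alpha_k'\ge0$. Then

$$
(\alpha_k-\alpha_{k+1})+b(\alpha_k'-\alpha_{k+1}')
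=h_{k+1}-bh_k+(1-b)(\alpha_k+\alpha_{k+1}')\le h_{k+1}-bh_k .
$$

Multiplying by $b^{-k}$ and summing gives

$$
a_{e',i}w_i+b\,a_{e',j}w_j\le B-b\,|a_{e'}z^0|,\qquad B:=b^{1-n}\max_{e''}|a_{e''}z^n|.
$$

Since $b<\beta_e$, the form $a_e$ vanishes on $\mathcal K_b$. By Farkas' lemma, $-a_e$ is a nonnegative combination of the forms defining $\mathcal K_b$. Hence $-a_ew\le CB$. Adding the last displayed inequality for the two orders of $e$ yields $2b|a_ez^0|\le2B-(1+b)a_ew\le CB$. ∎

**Lemma 2.** Suppose that the agents can be numbered so that each agent $i$ has a direction $\bar w_i$ with $a_{e,i}\bar w_i<0$ for every active $e$ joining it to an earlier agent. Then all $\beta_e$ vanish.

*Proof.* Given $b$, put $w_i=\Lambda^i\bar w_i$. For large $\Lambda$, the later endpoint dominates both inequalities in (6), so they hold strictly. ∎

## 3. Funnel-Budget DMPC

### 3.1 Levels and time stamps

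The controller works through a common sequence of plans $Y^0,Y^1,\dots$, where $Y^n(t)$ is the network output planned for time $t$. Agent $i$ follows the plan indexed by its *level* $n_i$, which is initially zero. Levels advance as in Awerbuch's synchronizer [11].

**Algorithm 1** (agent $i$, sample $t$).

1. Send the current level and all known data to every neighbor.
2. If a packet of level at least $n_i$ has been received from every neighbor, now or earlier, increase $n_i$ by one and record $t_i(n_i)=t$.
3. Apply the input that produces $y_i(t)=Y_i^{n_i}(t)$.

Fix an integer $K\ge1$. Let $r_n=\min_jt_j(n-D)$ for $n>D$, and $r_n=0$ otherwise. Define

$$
\tau_0=0,\qquad \tau_n=\min\{r_n,\tau_{n-1}+K\},\qquad n(s)=\min\{n:\tau_n\ge s\}. \tag{8}
$$

The *stamps* $\tau_n$ are nondecreasing, with increments at most $K$. Let $m(t)$ be the smallest level after sample $t$, and let $S(s,t]$ count the clean rounds in $(s,t]$.

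### 3.2 Certified plans

The plans are *certified* if $Y^n$ is a function of $\tau_0,\dots,\tau_n$ and of the parameter history up to $\tau_n$, and if $Y^n(t)$ and $Y^{n+1}(t)$ are always compatible.

**Lemma 3.** Under every delivery pattern, certified plans can be computed by the agents and give $y(t)\in\mathcal F$. If there are infinitely many clean rounds, then for $0<s\le t$,

$$
m(t)-n(s)\ge\min_{0\le j<s/K}\{S(s-jK,t]-j\}-2D-1. \tag{9}
$$

For a process in $\mathfrak L_p$ and $0<b<1$ with $\gamma(b)^K\le b/2$,

$$
\mathbb E\,b^{\,m(t)-n(s)}\le2b^{-2D-1}\gamma(b)^{t-s}. \tag{10}
$$

*Proof.* By step 2, adjacent levels differ by at most one, so compatibility gives feasibility. By induction on graph distance, an agent at level $n>D$ holds the data of every agent $j$ through time $t_j(n-D)\ge\tau_n$. It can therefore compute $Y^n$. Levels $n\le D$ need only $\theta(0)$.

Every clean round increases $m$, and no level exceeds $m+D$. Hence $r_k\ge u$ whenever $k\ge m(u)+2D+1$. Since $\tau_n=\min_{0\le j\le n}(r_{n-j}+jK)$,

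$$
n(s)\le2D+1+\max_{0\le j<s/K}\{m(s-jK)+j\}.
$$

Together with $m(t)\ge m(u)+S(u,t]$, this gives (9). Finally, $\mathbb E\,b^{S(u,t]}\le\gamma(b)^{t-u}$. The left side of (10) is therefore at most $b^{-2D-1}\sum_{j\ge0}b^{-j}\gamma(b)^{t-s+jK}$. ∎

The plans constructed below keep a margin at distant prediction stages. As a stage approaches execution, its shares are frozen and its margin shrinks geometrically with the level. We call this a *funnel*.

## 4. Main Results

### 4.1 Assumptions

**Assumption 1.** There is $d_0>0$ such that each agent, starting at rest, can causally produce any output sequence in $\mathcal Y_i$ with steps at most $d_0$, using admissible inputs and states. Along such sequences, $U(t)\le C\sum_{k=0}^{k_0}d(y(t-k),y(t-k-1))^2$ for a fixed $k_0$.

**Assumption 2.** For every $\theta$:

- the point $y^*(\theta)$ is interior to $\prod_i\mathcal Y_i$;
- $R(\theta,y)\ge c\,d(y,y^*(\theta))^2$ on $\mathcal F$, with $c$ independent of $\theta$;
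- some $w$ satisfies $a_ew<0$ for all active $e$.

Moreover, almost every $\theta$ is *regular*: the active differentials are linearly independent and their multipliers $\lambda_e(\theta)$ are positive.

These are quadratic growth and standard constraint qualifications. The active set may change with $\theta$. Assumption 1 is needed only for the upper bounds.

At a regular $\vartheta$, let $z=(z_i)$ be product normal coordinates centered at $y^*(\vartheta)$, with each $z_i$ extended smoothly to its whole factor. In the convex case, $z=y-y^*(\vartheta)$. Let $T$ be the common kernel of the active $a_e$, and let $H$ be the Hessian of the Lagrangian.

**Lemma 4.** The map $y^*$ is Lipschitz, and for all $\theta,\theta'$ and $y\in\mathcal F$,

$$
R(\theta,y)\le C\,d(y,y^*(\theta'))+C\|\theta-\theta'\|^2. \tag{11}
$$

The regular set is open. On it, the active set is locally constant, $H$ is positive definite on $T$, and $y^*$ is smooth with derivative $M$ mapping into $T$.

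Let $\vartheta$ be regular, $\Delta$ small, and $y\in\mathcal F$. Put $R=R(\vartheta+\Delta,y)$, $\eta=z(y)-M\Delta$, and $d_\vartheta=d(y,y^*(\vartheta))$. Then, with sums over active constraints,

$$
\sum_e|g_e(y)|\le CR,\qquad
d_\vartheta^2+\sum_e|a_ez(y)|\le C(R+\|\Delta\|^2),\qquad
\|\eta\|\le C(\sqrt R+\|\Delta\|^2), \tag{12}
$$

$$
R=\sum_e\lambda_e(\vartheta+\Delta)|g_e(y)|+\tfrac12H[\eta,\eta]+O\big((d_\vartheta+\|\Delta\|)^3\big). \tag{13}
$$

The constants are uniform on compact sets of regular parameters.

*Proof.* The function $F(\theta,\cdot)-F(\theta',\cdot)$ is $C\|\theta-\theta'\|$-Lipschitz on $\mathcal F$. Optimality of $y^*(\theta')$ therefore gives

$$
c\,d(y^*(\theta'),y^*(\theta))^2\le R(\theta,y^*(\theta'))\le C\|\theta-\theta'\|\,d(y^*(\theta'),y^*(\theta)).
$$

This proves the Lipschitz property and (11).

Quadratic growth along the active manifold makes $H$ positive definite on $T$. The implicit function theorem applied to the optimality conditions, with continuity of $y^*$, gives the claims about the regular set.

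For $\mathcal L=F(\theta,\cdot)+\sum_e\lambda_e(\theta)g_e$ and $\theta=\vartheta+\Delta$,

$$
R=\sum_e\lambda_e(\theta)|g_e(y)|+\mathcal L(y)-\mathcal L(y^*(\theta)).
$$

Since $y^*(\theta)$ is a critical point of $\mathcal L$, the last difference is $O(d(y,y^*(\theta))^2)=O(R)$. This proves the first bound in (12). The remaining claims follow from quadratic growth, Taylor expansion of $\mathcal L$, and the relations $g_e(y)=a_ez(y)+O(d_\vartheta^2)$ and $z(y^*(\theta))=M\Delta+O(\|\Delta\|^2)$. ∎

**Lemma 5.** There are $\beta\in(0,1)$, $\bar\rho>0$, and a Lipschitz field $w(\theta)$ along $y^*(\theta)$ such that

$$
a_{e,i}w_i+b\,a_{e,j}w_j\le-c \tag{14}
$$

for all active $e$, both orders, and $b\in[\beta,1]$. In particular, $\beta_e\le\beta$. For $0\le r\le\bar\rho$, the point $Z(\theta,r)=\exp_{y^*(\theta)}(rw(\theta))$ lies in $\mathcal F$. For all $e$ and all $r,r'\le\bar\rho$ with $\beta r\le r'\le r/\beta$,

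$$
g_e(Z_i(\theta,r),Z_j(\theta,r'))\le-cr. \tag{15}
$$

*Proof.* Combine the directions of Assumption 2 by a partition of unity. This gives a smooth field $w$ near the compact set $y^*(\Theta)$ such that $\min\{g_e,Dg_e\,w\}<0$ on that set. By compactness, this minimum is at most $-2c$. Where $Dg_e\,w\le-2c$, inequality (14) holds for $\beta$ near one, and Taylor expansion gives (15). Where $g_e\le-2c$, (15) holds for small $\bar\rho$. ∎

We can now define the constants in the price. Fix a regular $\theta$ and nonnegative delays $A=(A_e)$. Let $P_s$ be the $H$-orthogonal projection of $T$ onto

$$
\{v\in T:\ a_{e,i}v_i=0\ \text{whenever }A_e>s\},
$$

and let $Q_s=I-P_s$. The choice of endpoint is immaterial on $T$. The range of $P_s$ consists of the corrections still allowed $s$ samples before execution. Put

$$
\kappa(\theta;A)=\frac12\int_0^\infty\mathbb E\|Q_sM\xi\|_H^2\,ds. \tag{16}
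$$

For integer delays, the integral is the sum over $s=0,1,\dots$. The function $\kappa$ is positively homogeneous in $A$. It is also Lipschitz in $A$, uniformly in $\theta$, because (11) and (13) bound $\|M\xi\|_H$. Define

$$
\kappa^+=\int_\Theta\kappa\big(\theta;(\delta(\beta_e(\theta)))_e\big)\,d\theta,\qquad
\kappa^-=\int_\Theta\kappa\big(\theta;(\delta(0))_e\big)\,d\theta. \tag{17}
$$

The integrands are bounded. They are measurable because $\beta_e$ is a semialgebraic function of the active differentials.

We say that the drift *moves a share* if $a_{e,i}(M\xi)_i$ is not almost surely zero for some regular $\theta$ and some active $e$. By continuity, this implies $\kappa^->0$ when $p>0$.

### 4.2 A lower bound for every safe controller

Fix a safe controller and a window of $L$ samples, with $\sigma L$ small. Condition on the seeds and on everything before the window, and renumber its samples $1,\dots,L$. Suppose that the starting parameter $\vartheta$ is regular. Put

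$$
\Delta=\sigma\sum_{k=1}^L\xi(k),\qquad R=R(\vartheta+\Delta,y(L)),\qquad \alpha_e=a_{e,i}z_i(y_i(L)).
$$

Let $\mathcal H_k$ be generated by the increments and delivery patterns up to sample $k$. The next lemma shows that a controller with small cost has fixed its shares early.

**Lemma 6.** For every active $e$ and $0\le k<L$, there is an $\mathcal H_k$-measurable $\bar\alpha$ with the following properties. The constants do not depend on the controller, $k$, or $L$.

(a) Suppose that, for each $l\ge k$ and given the patterns up to $l$, rounds $l+1,\dots,L$ are all silent with probability at least $\pi>0$. Then

$$
\mathbb E|\alpha_e-\bar\alpha|\le C\pi^{-1}(\mathbb ER+\sigma^2L),
$$

locally uniformly in $\vartheta$.

(b) Suppose that the constraints are convex, the patterns are i.i.d. and silent with probability $p$, and $0<b<\beta_e(\vartheta)$. Then

$$
\mathbb E|\alpha_e-\bar\alpha|\le C_{\vartheta,b}\,L\,\gamma(b)^{-(L-k)}(\mathbb ER+\sigma^2L).
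$$

*Proof.* Let $y^l$ be the output at time $L$ in the execution that follows the actual patterns through round $l$ and is silent afterward, with the same increments. Then $y^L=y(L)$, and $y^l=y^{l-1}$ if round $l$ is silent.

The points $y^{l-1}$ and $y^l$ are compatible. To see this, follow the actual patterns through round $l-1$. In round $l$, deliver only those actually delivered packets that are addressed to $i$, and deliver nothing afterward. Agent $i$ cannot distinguish this execution from the one defining $y^l$. Its neighbor $j$ cannot distinguish it from the one defining $y^{l-1}$. Safety gives $g_e(y_i^l,y_j^{l-1})\le0$, and the other order is symmetric.

Let $\alpha^l$ and $\alpha'^l$ be the shares of $i$ and $j$ in $z(y^l)$. Put $h_l=R(\vartheta+\Delta,y^l)+\|\Delta\|^2$ in case (a), and $h_l=|a_ez(y^l)|$ in case (b). In both cases,

$$
|\alpha^l+\alpha'^l|\le Ch_l,\qquad
\max\{\alpha^l+\alpha'^{\,l-1},\ \alpha^{l-1}+\alpha'^l\}\le C(h_l+h_{l-1}).
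$$

In (a), this follows from (12) and Taylor expansion at the mixed points. In (b), convexity gives $a_ez\le g_e$, so the mixed sums are nonpositive. Subtracting yields $|\alpha^l-\alpha^{l-1}|\le C(h_l+h_{l-1})$.

Given $\mathcal H_k$, the variable $\alpha^k$ depends only on the later increments of agent $i$, and $\alpha'^k$ only on those of $j$. They are thus conditionally independent. For $\bar\alpha=-\mathbb E[\alpha'^k\mid\mathcal H_k]$, Jensen's inequality gives $\mathbb E|\alpha^k-\bar\alpha|\le\mathbb E|\alpha^k+\alpha'^k|$. Let $I$ consist of $k$ and the nonsilent rounds in $(k,L]$. Then

$$
\mathbb E|\alpha_e-\bar\alpha|\le C\,\mathbb E\sum_{l\in I}h_l. \tag{18}
$$

In (a), $h_L=h_l$ on the event $\{\max I=l\}$. The variable $h_l\mathbf 1_{l\in I}$ depends only on the increments and the patterns up to $l$. Hence $\pi\,\mathbb E[h_l\mathbf 1_{l\in I}]\le\mathbb E[h_L\mathbf 1_{\max I=l}]$. Summing over $l$ and using $\mathbb E\|\Delta\|^2\le\sigma^2L$ proves (a).

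In (b), let $n$ count the nonsilent rounds in $(l,L]$. Apply Lemma 1 to $z(y^l),\dots,z(y^L)$, omitting the repetitions at silent rounds. With (12), this gives $b^nh_l\le C(R+\|\Delta\|^2)$. The count $n$ is independent of $h_l$, and $\mathbb E\,b^n=\gamma(b)^{L-l}$. Substitution in (18) proves (b). ∎

**Theorem 1.** Let Assumption 2 hold. Let the delivery patterns be i.i.d. over time and silent with probability $p<1$. Then

$$
\liminf_{\sigma\to0}\ \frac{\inf_{\rm safe}J}{\sigma^2\ell}\ge\kappa^-.
$$

For convex constraints, $\kappa^-$ can be replaced by $\kappa^+$.

*Proof.* Take $L=\lceil\ell^2\rceil$ and a regular $\vartheta$. We first bound $\mathbb ER$ from below, with constants that may depend on $\vartheta$ but not on the controller. Since $L/\ell\to\infty$, we may assume $\mathbb ER\le\sigma^2L$.

Fix $\varepsilon\in(0,1)$. Put $b_e=(\beta_e-\varepsilon)_+$ in the convex case and $b_e=0$ otherwise. Let $A_e=\lfloor(1-\varepsilon)\ell\,\delta(b_e)\rfloor$. If $A_e\ge1$, apply Lemma 6 with $k=L-A_e$, using (a) with $\pi=p^{A_e}$ when $b_e=0$. This gives an $\mathcal H_{L-A_e}$-measurable $\bar\alpha_e$ with

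$$
\mathbb E|\alpha_e-\bar\alpha_e|\le C\sigma^{1+\varepsilon}L^2. \tag{19}
$$

Let $z=z(y(L))$ and $\eta=z-M\Delta$, and let $\Pi$ be the Euclidean projection onto $T$. With $Q_k$ defined by the delays $A$, put

$$
\zeta=-\sigma\sum_{k=0}^{L-1}Q_kM\xi(L-k).
$$

We claim that, pointwise and with a deterministic error term,

$$
R\ge\langle\Pi\eta,\zeta\rangle_H-\tfrac12\|\zeta\|_H^2-o(\sigma^2). \tag{20}
$$

If $R\ge\sigma^2L^3$, then (12) bounds the inner product by $C\sigma L\sqrt R\le R$. Otherwise, (12) gives $d_\vartheta=O(\sigma L^{3/2})$ and $\eta-\Pi\eta=O(\sigma^2L^3)$. Then (13) gives $R\ge\frac12\|\Pi\eta\|_H^2-o(\sigma^2)$, which implies (20).

The kernel of $Q_k$ is the common kernel in $T$ of the shares with $A_e>k$. Hence $Q_k\Pi z$ is a linear function of these shares of $\Pi z$. They differ from the $\alpha_e$ by $O(\sum_e|a_ez|)$, which has mean $O(\sigma^2L)$. By (19), $Q_k\Pi z$ is therefore within $C\sigma^{1+\varepsilon}L^2$, in mean, of an $\mathcal H_{L-k-1}$-measurable vector. The increment $\xi(L-k)$ is bounded, centered, and independent of $\mathcal H_{L-k-1}$. It follows that

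$$
|\mathbb E\langle\Pi z,\zeta\rangle_H|\le C\sigma^{2+\varepsilon}L^3=o(\sigma^2).
$$

Also, $-\mathbb E\langle M\Delta,\zeta\rangle_H=\mathbb E\|\zeta\|_H^2=2\sigma^2\kappa(\vartheta;A)$. Taking expectations in (20) gives

$$
\mathbb ER\ge\sigma^2\kappa(\vartheta;A)-o(\sigma^2).
$$

Let $V_\sigma(\vartheta)$ be the infimum of $\mathbb ER$ over all $L$-round rules that use own increments and received packets and always produce $y(L)\in\mathcal F$. The argument above applies to every such rule. Letting $\sigma\to0$ and then $\varepsilon\to0$ shows that $\liminf V_\sigma(\vartheta)/(\sigma^2\ell)$ is at least the relevant integrand in (17).

The class of rules does not depend on $\vartheta$, so $V_\sigma$ is Lipschitz and hence measurable. The parameter is uniform at the start of every window, so $J\ge\int V_\sigma$ for every safe controller. Fatou's lemma completes the proof. ∎

### 4.3 Attainment by funnel budgets

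A single funnel already gives the right order. Let $\bar\theta(s)$ be computed causally from $\theta$, with steps at most $\varsigma$. For an integer delay $\bar A$, put $s_t=(t-\bar A)_+$ and

$$
Y^n(t)=Z\big(\bar\theta(\tau_n\wedge s_t),\ \rho\,\beta^{(n-n(s_t))_+}\big), \tag{21}
$$

where $\wedge$ denotes the minimum.

**Lemma 7.** There is $C_1$ such that (21) is certified whenever $C_1K\varsigma\le\rho\le\bar\rho$. The output steps are then $O(\rho)$. With $m=m(t)$,

$$
d\big(y(t),y^*(\bar\theta(s_t))\big)\le C\rho\beta^{m-n(s_t)},\qquad
d\big(y(t),y^*(\bar\theta(\tau_m\wedge s_t))\big)\le C\rho\beta^{(m-n(s_t))_+}. \tag{22}
$$

*Proof.* If $n<n(s_t)$, levels $n$ and $n+1$ both have radius $\rho$, and their references differ by at most $K\varsigma$. The margin $c\rho$ in (15) covers this difference. If $n\ge n(s_t)$, the references agree and the radii have ratio $\beta$, so (15) applies directly.

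Between samples, an agent's reference index changes by at most $K$, which bounds the output steps. For $n<n(s_t)$, we have $s_t-\tau_n\le K(n(s_t)-n)$. The first bound in (22) then follows from $1+k\le C\beta^{-k}$. The second holds because all levels lie in $[m,m+D]$. ∎

The sharp constant needs one funnel for each active constraint, and a further small funnel to absorb curvature.

**Theorem 2.** Under Assumptions 1 and 2, $\limsup_{\sigma\to0}\mathcal P_p(\sigma)/(\sigma^2\ell)\le\kappa^+$.

*Proof.* **Parameters.** Fix $0<\varepsilon<\beta$ and choose $K$ with $\gamma(\beta)^K\le\varepsilon/2$. Then (10) applies to every $b\in[\varepsilon,\beta]$.

At a regular $\vartheta$, put $b_e=\min\{\beta,\beta_e+\varepsilon\}$. Select $w^e\in\mathcal K_{b_e}$ with $a_ew^e=-1$. Such vectors exist by (6) and (14), and a semialgebraic selection makes them measurable. Choose a compact set $\Theta_\varepsilon$ of regular parameters, of volume at least $1-\varepsilon$, on which they are bounded. Constants below may depend on $\varepsilon$, except for $C_*$. Put

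$$
\begin{gathered}
L=\lceil\ell^2\rceil,\qquad \rho_0=\sigma\ell^2,\qquad \rho_1=\sigma\ell,\qquad \rho_2=\sigma^2\ell^5,\\
A_f=\lceil\varepsilon\ell\rceil,\qquad A_e=A_f+\lceil\ell\delta(b_e)\rceil,\qquad \bar A=A_f+\lceil\ell\delta(\beta)\rceil .
\end{gathered}
$$

For small $\sigma$, we have $K\sigma\ll\rho_1\ll\rho_0$, $\rho_0^2\ll\rho_2$, and $A_f\le A_e\le\bar A<L$.

**Plans.** Start from (21) with $\bar\theta=\theta$ and $\rho=\rho_0$. For $t\ge2L$, let $t_0=L(\lfloor t/L\rfloor-1)$ and $\vartheta=\theta(t_0)$. If $\vartheta\notin\Theta_\varepsilon$, keep (21). Otherwise put

$$
n_0=n(t_0),\qquad n_e=n(t-A_e),\qquad n_f=n(t-A_f),
$$

so that $n_0\le n_e\le n_f$.

Work in the coordinates $z$ at $\vartheta$. Parametrize the active manifold over $T$ by $\varphi(v)=v+O(\|v\|^2)$. Let $\tilde P_k=P_k$ for $k\ge A_f$, and $\tilde P_k=0$ otherwise. For $n\ge n_0$, replace (21) by

$$
\begin{aligned}
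Y^n(t)&=\varphi(v^n)+\rho_1\sum_eb_e^{(n-n_e)_+}w^e+\big(\rho_0\beta^{n-n_0}+\rho_2\beta^{(n-n_f)_+}\big)w(\vartheta),\\
v^n&=\sigma\sum_{u=t_0+1}^{\tau_n}\tilde P_{t-u}M\xi(u).
\end{aligned} \tag{23}
$$

All of this is computable at level $n$. We call $Y^n(t)-\varphi(v^n)$ the *offset*.

**Safety.** Both $Y^{n_0-1}(t)$ and $Y^{n_0}(t)$ lie within $O(\rho_1)$ of $Z(\vartheta,\rho_0)$, which has margin $c\rho_0$. They are therefore compatible.

Let $n\ge n_0$. All coordinates are $O(\rho_0)$, so inactive constraints hold. Take an active $e$, with each endpoint at level $n$ or $n+1$. Apply $a_e$ to the mixed value of $v$ plus the offset. There are three contributions.

- Each term in $w^{e'}$ contributes at most zero, because $w^{e'}\in\mathcal K_{b_{e'}}$.
- Since $v^n\in T$, the contribution of $v$ is zero or a share of $v^{n+1}-v^n$, and is $O(K\sigma)$. It can be nonzero only if some $u>\tau_n$ has $t-u\ge A_e$, which forces $n<n_e$. In that case, the term in $w^e$ contributes $-\rho_1$ and dominates it.
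- The two coefficients of $w$ have ratio in $[\beta,1]$. By (14), this term contributes at most $-c\rho_2\beta^{(n-n_f)_+}$.

If $n<n_f$, the nonlinear remainders of $g_e$ and $\varphi$ are $O(\rho_0^2)$. If $n\ge n_f$, then $v^{n+1}=v^n$, $g_e(\varphi(v^n))=0$, and the offsets are $O(\rho_0\beta^{n-n_f})$. Expansion about $\varphi(v^n)$ then leaves a remainder $O(\rho_0^2\beta^{n-n_f})$. In both cases,

$$
g_e\le(-c\rho_2+C\rho_0^2)\,\beta^{(n-n_f)_+}<0 .
$$

Thus the plans are certified. Every applied plan point is within $O(\rho_0)$ of $y^*(\theta(\tau_n))$. The output steps are therefore $O(\rho_0)\le d_0$ under every pattern, and Assumption 1 makes the controller safe.

**Tracking cost.** Condition on $\vartheta\in\Theta_\varepsilon$ and put $m=m(t)$. By (10), $\Pr(m<n_0)\le C\gamma(\beta)^L=o(\sigma^2)$. Since $R$ is bounded, this event is negligible. Define

$$
\Xi=\rho_1\sum_eb_e^{(m-n_e)_+}+\rho_0\beta^{(m-n_0)_+}+\rho_2\beta^{(m-n_f)_+}.
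$$

We have $\gamma(b_e)^{A_e}\le\sigma\gamma(\beta)^{A_f}$, and $\gamma(\beta)^{A_f}$ is at most a positive power of $\sigma$. Hence (10) gives $\mathbb E\,\Xi=o(\sigma^2)$.

On $\{m\ge n_0\}$, every active constraint satisfies $|g_e(y(t))|\le C\Xi$. Indeed, the offsets are $O(\Xi)$. A share mismatch $O(K\sigma)$ occurs only if $m<n_e$, and then $\Xi\ge\rho_1$. A curvature error $O(\rho_0^2)$ occurs only if $m<n_f$, and then $\Xi\ge\rho_2$.

Let $v(t)=v^{n_f}$, $q(t)=\varphi(v(t))$, and $\Delta=\theta(t)-\vartheta$. On the same event,

$$
d(y(t),q(t))\le C\rho_0\beta^{(m-n_f)_+}. \tag{24}
$$

Therefore (13) gives

$$
R(\theta(t),y(t))\le\tfrac12\|v(t)-M\Delta\|_H^2+C\Xi+C\rho_0^3 .
$$

Moreover, $M\Delta-v(t)=\sigma\sum_{k=0}^{t-t_0-1}(I-\tilde P_k)M\xi(t-k)$. The conditional mean of $R$ is thus at most

$$
\sigma^2\big(\kappa(\vartheta;A)+C_*A_f\big)+o(\sigma^2).
$$

If $\vartheta\notin\Theta_\varepsilon$, put $q(t)=y^*(\theta(t-\bar A))$. By (10) and (22), $\mathbb E\,d(y(t),q(t))=o(\sigma^2)$. Then (11) bounds the conditional mean of $R$ by $C_*\sigma^2\ell+o(\sigma^2)$.

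**Effort.** In both cases $\mathbb E\,d(y(t),q(t))^2=o(\sigma^2)$, using (24) and (10) in the first. While $t_0$ is unchanged, $d(q(t),q(t-1))=O(\sigma)$, because $\tilde P_k$ changes at only a bounded number of indices $k$. When $t_0$ changes, the step is $O(\sigma\ell)$, since $d(q(t),y^*(\theta(t)))=O(\sigma\ell)$. This happens once in $L$ samples, so the average effort is $O(\sigma^2)$.

All estimates are uniform over $\mathfrak L_p$. Integrate over the uniform parameter $\vartheta$, let $\sigma\to0$, and then let $\varepsilon\to0$. Uniform continuity of $\delta$ on $[0,\beta]$ gives the result. ∎

**Corollary 1 (price of safety).** Under Assumptions 1 and 2,

$$
\kappa^-\le\liminf_{\sigma\to0}\frac{\mathcal P_p(\sigma)}{\sigma^2\ell}\le\limsup_{\sigma\to0}\frac{\mathcal P_p(\sigma)}{\sigma^2\ell}\le\kappa^+.
$$

If the constraints are convex, or if all release rates vanish for almost every $\theta$, then

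$$
\mathcal P_p(\sigma)=(\kappa^++o(1))\,\sigma^2\log(1/\sigma). \tag{25}
$$

*Proof.* Apply Theorem 1 to the process whose marked rounds are silent, and use Theorem 2. If the release rates vanish, then $\kappa^-=\kappa^+$. ∎

**Corollary 2.** Let Assumptions 1 and 2 hold, and let the drift move a share. If all packets are lost independently with a fixed probability in $(0,1)$, then $\inf_{\rm safe}J\asymp\sigma^2\log(1/\sigma)$.

*Proof.* Silent rounds and clean rounds both have positive probability. Apply Theorem 1 with the probability of silence, and Theorem 2 with the probability that some packet is lost. ∎

The logarithm comes from having to tolerate partial delivery. Suppose instead that every round of a process in $\mathfrak L_p$ were guaranteed to be clean or silent. All levels would then agree, and the plans $Y^n(t)=y^*(\theta(\tau_n))$ would be feasible. By (10) and (11), they would cost only $O(\sigma^2)$.

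### 4.4 Uniform budgets and long outages

In this subsection, Assumptions 1 and 2 hold and the drift moves a share. There is then a closed ball $B$ of regular parameters on which some active share $a_{e,i}(M\xi)_i$ has variance at least $c$.

In the notation of Section 4.2, let $\vartheta\in B$ and $X=a_{e,i}(M\Delta)_i$. For every constant $\bar\alpha$, centering and Hölder's inequality give

$$
2\,\mathbb E|X-\bar\alpha|\ge\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge c\sigma\sqrt L .
$$

With the last bound in (12), this yields, for small $\sigma L$,

$$
c\sigma\sqrt L\le\mathbb E|\alpha_e-\bar\alpha|+C\sqrt{\mathbb ER}. \tag{26}
$$

Call a controller *horizon-uniform* if, in the loss-free run, it has the following structure. In sample $t$, agent $i$ forms a budget $\rho_i(t)$ and predictions $\hat y_i(t'|t)$ for $t'\ge t$, with $y_i(t)=\hat y_i(t|t)$. For all $t'\ge t$ and all $e$ incident to $i$,

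$$
d\big(\hat y_i(t'|t),\hat y_i(t'|t-1)\big)\le C\rho_i(t),\qquad g_e(y(t))\le-c\rho_i(t). \tag{27}
$$

The second inequality is the reserve in [7, Theorem 1], with edges imposed in both directions. The first follows from the trust region of [7] when the terminal extension is Lipschitz uniformly in time, for example when it holds the last output.

**Theorem 3.** Every horizon-uniform controller has $J\ge c\sigma^{4/3}$ in the loss-free run. The constant depends only on the problem and the constants in (27).

*Proof.* Take $L=\lceil\sigma^{-2/3}\rceil$ and a window starting in $B$. Let $\bar\alpha=a_{e,i}z_i(\hat y_i(L|0))$. By (27) and the first bound in (12),

$$
|\alpha_e-\bar\alpha|\le C\sum_{k=1}^L\rho_i(k)\le C\sum_{k=1}^LR(\theta(k),y(k)).
$$

Insert this in (26), integrate over the past, and average over windows. Since $B$ has positive volume, Jensen's inequality gives $c\sigma\sqrt L\le CLJ+C\sqrt J$. Hence $J\ge c\min\{\sigma/\sqrt L,\ \sigma^2L\}$. ∎

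**Theorem 4.** Let the clean rounds be the points of a renewal process started at zero, with all other rounds silent. Suppose that its gaps satisfy $\Pr(G>a)\asymp(1+a)^{-\nu}$ for some $\nu>2$. Then

$$
\inf_{\rm safe}J\asymp\sigma^{4\nu/(2\nu+1)}.
$$

The upper bound also holds when the other rounds are arbitrary.

*Proof.* **Lower bound.** Whatever the past, the next $L$ rounds are silent with probability at least

$$
\inf_j\frac{\Pr(G>j+L)}{\Pr(G>j)}\ge cL^{-\nu}.
$$

Use Lemma 6(a) with $k=0$ in (26), and average as before. This gives

$$
c\sigma\sqrt L\le CL^\nu(J+\sigma^2L)+C\sqrt J .
$$

Take $L=\lceil c_1\sigma^{-2/(2\nu+1)}\rceil$, with $c_1$ small enough that the left side absorbs $CL^{\nu+1}\sigma^2$. Then $J\ge c\min\{\sigma L^{1/2-\nu},\ \sigma^2L\}$, as claimed.

**Progress of the levels.** Let $\bar G=\mathbb EG$ and $1\le a\le t$. The wait for a renewal after $t-a$ exceeds $a/2$ with probability at most $\sum_{j\ge0}\Pr(G>j+a/2)\le Ca^{1-\nu}$.

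The Fuk–Nagaev inequality [12] states that, for centered i.i.d. variables and $x,r>0$,

$$
\Pr(X_1+\dots+X_k\ge x)\le k\Pr(X_1>x/r)+\big(\mathrm e\,rk\,\mathbb EX_1^2/x^2\big)^r .
$$

With $r=\nu$, it shows that the next $\lfloor a/(4\bar G)\rfloor$ gaps sum to more than $a/2$ with probability at most $Ca^{1-\nu}$. Therefore

$$
\Pr\big(S(t-a,t]<a/(4\bar G)\big)\le Ca^{1-\nu}.
$$

Let $\Lambda_t$ be the least $a\ge1$ such that $S(t-a',t]\ge a'/(8\bar G)$ for all $a'\in[a,t]$. A union bound over the scales $2^ja$ gives $\Pr(\Lambda_t>a)\le Ca^{1-\nu}$. In particular, $\mathbb E\Lambda_t\le C$.

Take $K=\lceil8\bar G\rceil$. For $\Lambda_t\le a<t$, (9) gives $m(t)-n(t-a)\ge a/(8\bar G)-2D-1$. Consequently, for $t>\bar A$,

$$
\mathbb E(t-\tau_{m(t)})\le C,\qquad \mathbb E\,\beta^{(m(t)-n(t-\bar A))_+}\le C\bar A^{1-\nu}. \tag{28}
$$

**Upper bound.** Put $\bar A=\lceil\sigma^{-2/(2\nu+1)}\rceil$ and $\varsigma=\sigma/\sqrt{\bar A}$. Lift $\theta$ to Euclidean space and set $\bar\theta(0)=\theta(0)$. In each sample, move every coordinate of $\bar\theta$ toward $\theta$ by $\varsigma$, or by the remaining distance if that is smaller.

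The positive and negative parts of each coordinate of $\theta-\bar\theta$ are dominated by reflected random walks with increments $\pm\sigma\xi-\varsigma$. Hoeffding's lemma and the exponential maximal inequality bound their tails by $\exp(-2\varsigma x/\sigma^2)$. Hence $\mathbb E\|\theta(s)-\bar\theta(s)\|^2\le C\sigma^2\bar A$ for all $s$.

Use (21) with $\rho$ a sufficiently large constant multiple of $K\varsigma$. The controller is safe by Lemma 7 and Assumption 1, and its effort is $O(\varsigma^2)$. The index $\tau_{m(t)}\wedge s_t$ is independent of $\theta$. Combining (11), the second bound in (22), and (28) gives

$$
J\le C\varsigma\bar A^{1-\nu}+C\sigma^2\bar A\le C\sigma^{4\nu/(2\nu+1)}.\qquad∎
$$

## 5. Spacecraft Formation and Shared-Resource Studies

### 5.1 Spacecraft on a ring

In the model of [7], take $y_i=(\mathbf p_i,R_i)\in\mathbb R^3\times\mathrm{SO}(3)$, with sampling period $h$. The semi-implicit update gives

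$$
v_i^+=(\mathbf p_i^+-\mathbf p_i)/h,\qquad \Omega_i^+=\mathrm{Log}(R_i^\top R_i^+)^\vee/h .
$$

The acceleration and torque follow from one more difference. The holding inputs lie strictly inside the input limits. Assumption 1 therefore holds for quadratic penalties on velocities and on deviations from the holding input.

The collision, range, and relative-attitude functions are smooth near their zero sets. They can be smoothed elsewhere without changing their signs.

**Proposition 1.** For these constraints on a ring, all release rates vanish under Assumption 2. Hence (25) holds on the three-agent and six-agent networks of [7], for every drifting cost that satisfies Assumption 2.

*Proof.* Treat positions and attitudes separately, and add the resulting directions. In each block, an edge carries at most one active constraint. Its gradient at either endpoint has unit length, by bi-invariance in the attitude block.

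If some edge is inactive, number the agents along the remaining path and apply Lemma 2. If all edges are active, some agent has two gradients that are not opposite. Otherwise the active differentials of the block would sum to zero, contradicting Assumption 2. Number the agents around the ring with this agent last. The negative sum of its two gradients is the direction required by Lemma 2. ∎

For an explicit constant, take two spacecraft with position outputs and large operating regions. Let $F=\frac12\sum_i\|\mathbf p_i-\bar{\mathbf p}_i(\theta_i)\|^2$. Suppose that the targets never coincide, and that their distance equals a constraint threshold only on a null set. Let $\mathbf n$ be the unit vector between them, and let $s_i^2$ be the variance of $\mathbf n^\top D\bar{\mathbf p}_i\,\xi_i$.

When a distance constraint is active, $H$ is the identity on radial directions and does not couple them to transverse ones. Only the common radial motion changes the shares, and it equals the average radial motion of the targets. For $0<p<1$, (16) gives

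$$
\kappa^+=\frac1{4\log(1/p)}\int_{\{\theta:\ \text{a constraint is active}\}}(s_1^2+s_2^2)\,d\theta .
$$

### 5.2 A price without any loss

Two agents choose loads $y_1,y_2\in\mathbb R^3$ on three resources, subject to $y_{1,e}+y_{2,e}\le c_e$. The totals $\sum_ey_{1,e}$ and $\sum_e\mu_ey_{2,e}$ are fixed. The efficiencies $\mu_e>0$ are not all equal. Let $F=\frac12\|y-\bar y(\theta)\|^2$, and suppose that all three constraints are always active with positive multipliers.

For a direction $w$, put $\chi_e=-(w_{1,e}+bw_{2,e})$ and $\chi_e'=-(bw_{1,e}+w_{2,e})$. Membership in $\mathcal K_b$ becomes

$$
\chi,\chi'\ge0,\qquad \sum_e\chi_e=b\sum_e\chi_e',\qquad \sum_e\mu_e\chi_e'=b\sum_e\mu_e\chi_e .
$$

A nonzero solution requires two weighted means of $\mu$ to have ratio $b^2$. None exists if $b^2<\mu_{\min}/\mu_{\max}$, and a strictly positive one exists if $b^2>\mu_{\min}/\mu_{\max}$. Thus every $\beta_e$ equals $\sqrt{\mu_{\min}/\mu_{\max}}$.

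The space $T$ is a line, and each nonzero vector in it changes a share. Corollary 1 with $p=0$ gives

$$
\mathcal P_0(\sigma)=\left(\frac{\int_\Theta\mathbb E\|M\xi\|^2\,d\theta}{\log(\mu_{\max}/\mu_{\min})}+o(1)\right)\sigma^2\log(1/\sigma).
$$

Here every packet arrives. The price comes entirely from having to remain safe if one did not.

## 6. Discussion

### 6.1 Relation to neighboring formulations

The closest work is [7]. Its fallback requirement motivates compatible plans, and its reserve motivates the class (27). Tightening that varies along the horizon is familiar in robust MPC [1,8], as is executing a stored plan after a dropout [13]. Safely moving the boundary between two shares is the idea of the demarcation protocol [14]. To our knowledge, this literature contains no matching lower bound on tracking cost over all safe controllers.

The executions in Lemma 6 follow the coordinated-attack argument [15–17]. Lemma 1 and Theorem 1 turn that argument into a sharp statement about continuous margins and closed-loop cost.

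Three analogies should also be credited. The release rate resembles the reciprocal of a von Neumann expansion factor [18]. The form $p+(1-p)\beta$ resembles data-rate conditions for erasure channels [19]. The exponent $4/3$ comes from the same balance as tracking with small proportional costs [20]. None of these three results is used in the proofs.

### 6.2 Communication and computation

Algorithm 1 uses one round per sample. The plans in Theorem 2 are constant beyond $O(\ell^2)$ samples after their stamp, so they are finite-horizon predictions with a terminal rest point. Each agent relays network-wide data and evaluates the static optimizer and its sensitivity. The construction identifies the best possible performance, but it is not a scalable solver. The lower bounds apply to every scheme with more limited communication or computation.

### 6.3 Scope and extensions

Execution is exact, and the losses are independent of the drift. Reliable sensing of neighbors is excluded, because it can distinguish the executions in Lemma 6.

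For nonconvex constraints with positive release rates, an agent may be able to create margin through curvature, which Lemma 1 does not see. The gap between $\kappa^-$ and $\kappa^+$ remains open there. The exact constant for independent link losses and the outage range $\nu\le2$ also remain open.

## 7. Conclusion

For agents that can follow slow paths and track a nondegenerate drifting optimum, safety under arbitrary packet loss acts as a commitment delay on each active constraint. With independently disturbed rounds, and with convex constraints or vanishing release rates, the delay (1) gives the exact leading cost. Directional budgets that shrink geometrically attain it. Whenever the drift moves a share, horizon-uniform budgets miss it by a power of the drift size.
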